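\documentclass[twoside]{amsart}
\usepackage{amssymb,amsthm,amsmath,mathtools,microtype}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Var}{Var}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbf E}

\begin{document}
\title[Entropy of infinitely divisible unions]{The entropy of infinitely divisible unions increases up to frequency one half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gilmer's approach to the union-closed sets conjecture rests on the fact that a union of two independent copies of a random set gains entropy when all element frequencies are below $(3-\sqrt5)/2$. Ho's extension of Boppana's inequality to real exponents $k>1$ suggests that a ``$k$-fold union'' with $k$ near $1$ should gain entropy up to frequency $1/2$. We prove this for infinitely divisible random sets $X$, that is, unions of subfamilies whose members are selected independently. For these the $k$-fold union $X_k$ exists for every real $k>0$. If each element is absent from $X$ with probability at least $x\in(0,1)$, then $H(X_k)/h(x^k)\ge H(X)/h(x)$ for all real $k>1$ with $x^k\ge1/2$, where $h$ is the binary entropy function. The inequality and the constant $1/2$ are both sharp. We deduce a sharp entropic analogue of the conjecture for infinitely divisible distributions, and an asymptotic monotonicity theorem for unions of many i.i.d.\ sets with an arbitrary distribution. The conjecture itself, which concerns the uniform distribution, does not follow.
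\end{abstract}

\maketitle

\section{Introduction}
Frankl's \emph{union-closed sets conjecture} asserts that if $\mathcal F\subseteq2^{[n]}$ is closed under unions and has a nonempty member, then some element lies in at least half of its members. Gilmer \cite{gil} obtained the first constant lower bound by showing that taking unions increases the entropy of a random set whose elements are all rare. The optimal form of his argument \cite{ahs,cl,peb,saw} gives the constant $(3-\sqrt5)/2\approx0.38197$, and dependent samples have since brought this to about $0.38289$ \cite{cs,jia}. Write $H$ for Shannon entropy and $h(x)=-x\log x-(1-x)\log(1-x)$, with natural logarithms. The sharp inequality for two independent samples is Sawin's.

\begin{proposition}[{\cite[Theorem 2]{saw}}]\label{prop}
Let $X,X'$ be i.i.d.\ random subsets of $[n]$ with $\Pr(i\notin X)\ge x$ for all $i$, where $(\sqrt5-1)/2\le x<1$. Then $H(X\cup X')/h(x^2)\ge H(X)/h(x)$.
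\end{proposition}

\noindent Behind these results is an inequality of Boppana \cite{bop}. Following work of Yuster \cite{yus} and Wakhare \cite{wak}, Ho \cite{ho} extended it to all real $k>1$:
\[
\alpha_kh(x^k)\ge x^{k-1}h(x)\quad(0\le x\le1),\qquad\text{where }\alpha_k(1+\alpha_k)^{k-1}=1.
\]
For integer $k$, Yuster's argument then shows that a union of $k$ independent copies gains entropy whenever all frequencies are below $\alpha_k/(1+\alpha_k)$. Among integers, $k=2$ gives the largest threshold. But as $k\to1$ the threshold tends to $1/2$, which is Frankl's constant. So it is natural to ask whether exponents near $1$ say anything about random sets. We show that they do, for the random sets that have $k$-fold unions of every real order.

Given finite weights $\lambda_G\ge0$ for $G\subseteq[n]$, select each $G$ independently with probability $1-e^{-t\lambda_G}$, and let $X_t$ be the union of the selected sets. We call $X=X_1$ \emph{infinitely divisible} (see \cite[Chapter 4]{mol}). The union of independent copies of $X_s$ and $X_t$ is distributed as $X_{s+t}$, so $X_k$ is the $k$-fold union of $X$. The neighbourhood of a binomial random vertex set in any graph is an example. Nothing is assumed about the sizes or overlaps of the sets $G$.

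\begin{theorem}\label{thm}
Let $X$ be an infinitely divisible random subset of $[n]$ with $\Pr(i\notin X)\ge x$ for all $i$, where $0<x<1$. Then $H(X_t)/h(x^t)$ is nondecreasing in $t>0$ as long as $x^t\ge1/2$. In particular,
\[
H(X_k)\ge\frac{h(x^k)}{h(x)}\,H(X)\qquad\text{for every real $k>1$ with $x^k\ge1/2$.}
\]
\end{theorem}

\noindent Thus the entropy cannot start to fall before some element has frequency $1/2$. If the elements are absent independently with probability $x$, then $H(X_t)=nh(x^t)$. In that case equality holds throughout, and the entropy starts to fall exactly at frequency $1/2$.

\begin{corollary}\label{cor:uc}
Let $\mathcal F\subseteq2^{[n]}$ be union-closed with $\varnothing\in\mathcal F$, and let $X$ be infinitely divisible with values in $\mathcal F$. If $\Pr(i\in X)\le u\le1/2$ for all $i$, then
\[
H(X)\le\frac{h(u)}{\log2}\,\log|\mathcal F|.
\]
\end{corollary}

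\noindent Equality is attained on $2^{[n]}$ for every $u$. The same bound for the uniform distribution on $\mathcal F$ would imply Frankl's conjecture. That distribution is rarely infinitely divisible, however, and we do not improve the constant in the conjecture.

For unions of many independent sets, divisibility is not needed, at the price of a small error.

\begin{corollary}\label{cor:iid}
There is an absolute constant $c$ with the following property. Let $A_1,A_2,\dots$ be i.i.d.\ random subsets of $[n]$ with $\Pr(i\notin A_1)\ge x$ for all $i$, where $0<x<1$, and put $Y_m=A_1\cup\dots\cup A_m$. If $1\le m\le\ell$ and $x^\ell\ge1/2$, then
\[
\frac{H(Y_\ell)}{h(x^\ell)}\ge\bigl(1-cm^{-1/3}\bigr)\frac{H(Y_m)}{h(x^m)}.
\]
\end{corollary}

Theorem \ref{thm} is related to Proposition \ref{prop} as the monotonicity of entropy in the central limit theorem, due to Artstein, Ball, Barthe and Naor \cite{abbn}, is related to the Shannon--Stam inequality for two summands. The difficulty is also similar. The proofs for integer $k$ condition on each of the $k$ copies separately, and for $k$ near $1$ there are no separate copies to condition on. We keep Gilmer's use of the chain rule, but we differentiate in $t$ and replace this conditioning by a variance inequality.

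\section{The proof}
We use the function
\[
U(z)=\frac{\log(z)\log(1-z)}{h(z)}
\]
from Ho's proof, and his representation $1/U(z)=\int_0^1\bigl(z^s+(1-z)^s\bigr)\,ds$ \cite[Lemma 4]{ho}. It shows that $1/U$ is strictly concave and symmetric about $1/2$. Hence $U$ decreases on $(0,1/2]$, increases on $[1/2,1)$, and tends to $1$ at both ends. Direct differentiation gives
\begin{equation}\label{eq:logh}
t\frac{d}{dt}\log h(e^{-t})=U(e^{-t})-t.
\end{equation}

Rescale $t$ so that $x=1/e$. The hypotheses become $\sum_{G\ni i}\lambda_G\le1$ and $t\le\log2$. Let $H_i(t)$ be the conditional entropy of the event $i\in X_t$ given $X_t\cap[i-1]$. Since $H(X_t)=\sum_iH_i(t)$, by \eqref{eq:logh} it is enough to prove, for each fixed $i$, that
\begin{equation}\label{eq:goal}
tH_i'(t)\ge\bigl(U(e^{-t})-t\bigr)H_i(t).
\end{equation}

We work with measures on $2^{[i-1]}$, convolved with respect to union. Write $|\mu|$ for total mass, $\ip\mu\varphi=\sum_s\mu(s)\varphi(s)$, and $\varphi^y(s)=\varphi(s\cup y)$. Restrict $t\lambda$ to the sets that avoid $i$ and to the sets that contain $i$, and let $\Lambda$ and $\nu$ be the respective images under $G\mapsto G\cap[i-1]$. Let $T$ denote convolution with $\nu$, and put
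\[
a=|\nu|\le t,\qquad f=e^{-|\Lambda|}\sum_{j\ge0}\frac{\Lambda^{*j}}{j!},\qquad r=e^Tf,\qquad v=r-f.
\]
As $X_t$ is the union of a Poisson process with intensity $t\lambda$, we have
\begin{align*}
\Pr(X_t\cap[i-1]=s,\ i\notin X_t)&=e^{-a}f(s),\\
\Pr(X_t\cap[i-1]=s,\ i\in X_t)&=e^{-a}v(s).
\end{align*}
Define $\pi=f/r$ on the support of $r$, and $p=\sqrt{-\log(1-\pi)}$ on the support of $v$. Then $H_i=e^{-a}F$, where
\[
F=\ip f{-\log\pi}+\ip v{p^2}.
\]
The supports of $f$ and $v$ do not depend on $t>0$, so $F$ is smooth. If they are disjoint, then $F=0$ for all $t$ and \eqref{eq:goal} is trivial. Otherwise define $\tau>0$ by
\[
e^{-\tau}=\ip f\pi.
\]
Jensen's inequality gives $e^\tau\le\ip f{1/\pi}\le|r|=e^a$, so $\tau\le a\le t\le\log2$. We will show that
\begin{equation}\label{eq:main}
tF'\ge U(e^{-\tau})F.
\end{equation}
This implies \eqref{eq:goal}, because $tH_i'=e^{-a}(tF'-aF)$ and $U(e^{-\tau})\ge U(e^{-t})$.

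The partial derivatives of $F$ with respect to $f(s)$ and $v(s)$ are $-\log\pi(s)$ and $p(s)^2$. We write both as mixtures of squares. With $\pi_\theta=\theta f/(\theta f+v)$ and $w(\theta)=\min(\theta,1)/\theta^2$, elementary integration gives
\begin{equation}\label{eq:mix}
-\log\pi=\int_0^\infty\theta(1-\pi_\theta)^2\,w(\theta)\,d\theta,\qquad p^2=\int_0^\infty\pi_\theta^2\,w(\theta)\,d\theta.
\end{equation}
Now $tf'=\Lambda*f-|\Lambda|f$ and $tv'=\Lambda*v-|\Lambda|v+Tr$. Also, the quadratic $\theta f(1-z)^2+vz^2$ exceeds its value at $z=\pi_\theta$ by $(\theta f+v)(z-\pi_\theta)^2$. Therefore
\begin{equation}\label{eq:der}
tF'=\ip{Tr}{p^2}+\int_0^\infty\sum_y\Lambda(y)\,\ip{\theta f+v}{(\pi_\theta^y-\pi_\theta)^2}\,w(\theta)\,d\theta.
\end{equation}

From here on, $\Var$ and $\|\cdot\|$ denote variance and $L^2$ norm under the probability measure $f$. This measure is the law of a union in which each $y$ is selected independently with probability $1-e^{-\Lambda(y)}\le\Lambda(y)$, and $\varphi^y-\varphi$ vanishes when $y$ is selected. So the Efron--Stein inequality \cite[Theorem 3.1]{blm} gives the Poincar\'e inequality
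\begin{equation}\label{eq:poin}
\Var\varphi\le\sum_y\Lambda(y)\,\|\varphi^y-\varphi\|^2.
\end{equation}
It shows that the part of \eqref{eq:der} coming from $\theta f$ is at least
\[
W=\int_0^\infty\min(1,1/\theta)\Var(\pi_\theta)\,d\theta.
\]
By \eqref{eq:mix} and the triangle inequality in $L^2(w)$, the part coming from $v$ is at least $\sum_y\Lambda(y)\ip v{(p^y-p)^2}$. Since $v\ge Tf+T^2f/2$, applying \eqref{eq:poin} to translates of $p$ bounds this below by $V_1+V_2/2$, where
\[
V_j=\sum_y\nu^{*j}(y)\Var(p^y).
\]
Finally, put $\beta(z)=z/(1-e^{-z})$ and $\beta=\beta(\tau)$, so that $1<\beta\le2\log2$. Then
\[
tF'\ge\ip{Tr}{p^2}+V_1+\tfrac12V_2+W\ge\beta\ip v{p^2}+W\ge U(e^{-\tau})F,
\]
where the second step is Lemma \ref{l1} and the third is Lemma \ref{l2}. This proves \eqref{eq:main}, and with it Theorem \ref{thm}.

\begin{proof}[Proof of Corollary \ref{cor:uc}]
We may assume $0<u<1/2$. If $\lambda_G>0$, then $X=G$ with positive probability, so $G\in\mathcal F$. Hence every $X_k$ takes values in $\mathcal F$, and $H(X_k)\le\log|\mathcal F|$. Apply Theorem \ref{thm} with $x=1-u$ and $x^k=1/2$.
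\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iid}]
Put $\eta_j=H(Y_j)$ and $\epsilon=m^{-1/3}$. We may assume that $\epsilon$ is small. By the chain rule,
\begin{equation}\label{eq:step}
\eta_{j+1}\ge H(Y_j\setminus A_{j+1}\mid A_{j+1})\ge x\eta_j\ge2^{-1/\ell}\eta_j.
\end{equation}
Since $\eta_j$ is subadditive in $j$, it follows that $\eta_j\le(2+j/\ell)\eta_\ell$ for all $j$. By \eqref{eq:logh}, changing $t\in(0,\log2]$ by a factor $1+O(\epsilon)$ changes $h(e^{-t})$ by a factor $1+O(\epsilon)$.

Let $N_t$ be Poisson with mean $t$. Take $\lambda$ to be the law of $M$ independent copies of $A_1$, placed on $M$ disjoint copies of $[n]$. Then every element is absent from $X_1$ with probability at least $e^{-(1-x)}$, and
\[
0\le H(X_t)-M\,\E\eta_{N_t}\le H(N_t).
\]
Letting $M\to\infty$ in Theorem \ref{thm}, we find that $\E\eta_{N_t}/h(e^{-(1-x)t})$ is nondecreasing for $0<t\le\ell$.

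Set $s=m+m^{2/3}$ and $t=\ell-\ell^{2/3}$. If $s>t$, then $\ell-m\le2\epsilon\ell$, and \eqref{eq:step} gives the result. Suppose $s\le t$. By Chebyshev's inequality, $N_s\in[m,m+2m^{2/3}]$ and $N_t\in[\ell-2\ell^{2/3},\ell]$ outside events of probability $O(\epsilon)$. Moreover $\E|N_t-t|\le\epsilon\ell$. The bounds on $\eta_j$ now give $\E\eta_{N_s}\ge(1-O(\epsilon))\eta_m$ and $\E\eta_{N_t}\le(1+O(\epsilon))\eta_\ell$. Since $1-x=(1+O(1/\ell))\log(1/x)$, comparing the times $s$ and $t$ finishes the proof.
\end{proof}

\section{Lemmas}
We keep the notation of the proof of Theorem \ref{thm}, and we use the classical expansion
\begin{equation}\label{eq:beta}
\beta(z)=1+\frac z2+\sum_\omega\frac{2z^2}{z^2+\omega^2},
\end{equation}
where $\omega$ runs over the positive solutions of $\cos\omega=1$. Here $\sum\omega^{-2}=1/24$ and $\sum\omega^{-4}=1/1440$. In particular, $\beta(z)\le1+z/2+z^2/12$ for real $z$.

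Put $L=e^\tau\le2$ and $q=L\pi$, so that $\ip fq=1$ and $qr=Lf$. Expanding the square shows that every function $\varphi$ satisfies
\begin{equation}\label{eq:sq}
\ip{(e^T-L)f}{\varphi^2}=\ip r{(\varphi-\ip f\varphi q)^2}-L\Var\varphi.
\end{equation}
Accordingly, for $y$ in the support of some $\nu^{*j}$ with $j\ge1$, we write $\bar p_y=\ip f{p^y}$ and $p^y=\bar p_yq+e_y$. We set
\[
B_j=\sum_y\nu^{*j}(y)\,\bar p_y^{\,2},\qquad S=\sum_y\nu(y)\ip v{e_y^2},\qquad d=\|1-q\|.
\]
Then $\ip{T^jf}{p^2}=B_j+V_j$. On the support of $f$ let $\rho=v/f$, so that $\ip f\rho\le e^a-1\le1$. Since $z\log(1+1/z)$ is concave and increasing,
\begin{equation}\label{eq:B}
B_1+\tfrac12B_2\le\ip v{p^2}=\ip f{\rho\log(1+1/\rho)}\le\log2.
\end{equation}

\begin{lemma}\label{l1}
We have $\ip{Tr}{p^2}+V_1+\frac12V_2\ge\beta\ip v{p^2}$.
\end{lemma}

\begin{proof}
The difference of the two sides is
\begin{align*}
Q&=\ip{(Te^T-\beta(e^T-1))f}{p^2}+V_1+\tfrac12V_2\\
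&=\sum_{j\ge1}\frac{j-\beta}{j!}(B_j+V_j)+V_1+\tfrac12V_2.
\end{align*}
Suppose that $Q<0$. Then $(1-\beta/2)B_2<(\beta-1)B_1$. So $B_1>0$, and
\[
b\coloneqq\frac{B_2}{B_1}<\frac{\tau+\tau^2/6}{2-2\log2}<1.82\,\tau<1.27.
\]
With \eqref{eq:B} this gives $B_2<0.54$.

The series $Te^T-\beta(e^T-1)$ has $e^T-L$ as a formal factor, and \eqref{eq:sq} bounds that factor from below. But the Taylor coefficients of the quotient change sign, so we use only two terms and estimate a remainder. Lemma \ref{l3} provides the decomposition
\begin{equation}\label{eq:dec}
Te^T-\beta(e^T-1)=(\kappa_1T+\kappa_2T^2)(e^T-L)+T(T-b)\Psi(T).
\end{equation}
Write $\Psi f=\Psi(T)f$ and $J=L\,\Psi f/r$. Then
\[
\ip{\Psi f}{(p^y)^2}=\bar p_y^{\,2}\ip{\Psi f}{q^2}+2\bar p_y\ip f{Je_y}+\ip{\Psi f}{e_y^2}.
\]
Insert \eqref{eq:dec} into $Q$, and use this identity together with \eqref{eq:sq}. The term $\ip{\Psi f}{q^2}$ receives the coefficient $B_2-bB_1=0$, and what remains is
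\begin{align*}
Q={}&\sum_y\nu(y)\Bigl(\ip{\kappa_1r-b\Psi f}{e_y^2}+(1-L\kappa_1)\Var p^y-2b\bar p_y\ip f{Je_y}\Bigr)\\
&+\sum_y\nu^{*2}(y)\Bigl(\ip{\kappa_2r+\Psi f}{e_y^2}+(\tfrac12-L\kappa_2)\Var p^y+2\bar p_y\ip f{Je_y}\Bigr).
\end{align*}
By Lemma \ref{l3}(i) and (iii),
\begin{alignat*}{2}
\kappa_1r-b\Psi f&\ge0.35(f+v),\qquad&1-L\kappa_1&\ge0.22,\\
\kappa_2r+\Psi f&\ge0.079f,\qquad&\tfrac12-L\kappa_2&\ge\tfrac13.
\end{alignat*}
The measure $0.35v$ contributes $0.35S$. For the other terms, note that $\Var p^y=\|e_y+\bar p_y(q-1)\|^2$, and that for $\alpha,\gamma>0$ completing the square gives
\[
\alpha\|e\|^2+\gamma\|e+\xi\|^2+2\ip f{\zeta e}\ge\frac{\alpha\gamma\|\xi\|^2-2\gamma\ip f{\xi\zeta}-\|\zeta\|^2}{\alpha+\gamma}.
\]
Apply this with $(\alpha,\gamma)=(0.35,0.22)$ in the first sum and $(0.079,1/3)$ in the second. Writing $I=\ip f{(q-1)J}$, we obtain
\begin{align*}
Q\ge0.35S&+B_1\bigl(0.135d^2+\tfrac{44}{57}bI-1.76b^2\|J\|^2\bigr)\\
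&+B_2\bigl(0.0638d^2-\tfrac{2000}{1237}I-2.43\|J\|^2\bigr).
\end{align*}
Since $B_2=bB_1$, $b<1.27$, $B_2<0.54$ and $|I|\le d\|J\|$, it follows that
\[
Q\ge B_2\bigl(0.64S+0.17d^2-0.85d\|J\|-4.7\|J\|^2\bigr).
\]
Lemma \ref{l4} gives $\|J\|\le0.086d+0.19\sqrt S$, so
\[
Q\ge B_2\bigl(0.062d^2-0.316d\sqrt S+0.47S\bigr).
\]
This is nonnegative because $0.316^2<4\cdot0.062\cdot0.47$, contradicting $Q<0$.
\end{proof}

\begin{lemma}\label{l2}
We have $\beta\ip v{p^2}+W\ge U(e^{-\tau})F$.
\end{lemma}

\begin{proof}
Put $\xi=e^{-\tau}\in[1/2,1)$, $U=U(\xi)$, and $\ell(z)=-\log(1-z)$. Define $\mu=\mu(\theta)$ and $R=R(\theta)$ by
\[
\mu=\ip f{\pi_\theta}=\frac\theta{\theta+R}.
\]
The function $\mu$ is increasing, with $\mu(1)=\xi$. Since $\theta+R$ is the harmonic mean of $\theta+\rho$ under $f$, the function $R$ is concave and $0<R\le\ip f\rho\le1$. Differentiation gives $\Var\pi_\theta=\mu^2R'$, so $R'\ge0$.

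By differentiating $R\log(1+\theta/R)$ and $\log(1+R/\theta)$ in $\theta$, we get
\begin{align*}
\ip v{p^2}&=\int_0^1(1-\mu)\,d\theta=R(1)\ell(\xi)-\int_0^1\bigl(\ell(\mu)-\mu\bigr)R'\,d\theta,\\
\ip f{-\log\pi}&=\int_1^\infty(1-\mu)\,\frac{d\theta}\theta=\tau+\int_1^\infty\mu R'\,\frac{d\theta}\theta.
\end{align*}
As $R(1)=1/\xi-1$, the definition of $U$ gives $(\beta-U)R(1)\ell(\xi)=U\tau$. The constant terms therefore cancel, and $\beta\ip v{p^2}+W-UF$ equals
\begin{equation}\label{eq:two}
\int_0^1\Bigl(\mu^2-(\beta-U)\bigl(\ell(\mu)-\mu\bigr)\Bigr)R'\,d\theta+\int_1^\infty\mu(\mu-U)R'\,\frac{d\theta}\theta.
\end{equation}
Because $(\ell(z)-z)/z^2$ is increasing, the first integrand is at least $(1-\gamma)\mu^2R'$, where
\[
\gamma=(\beta-U)\frac{\ell(\xi)-\xi}{\xi^2}=U\beta\Bigl(\frac1\xi-\frac1{\ell(\xi)}\Bigr)\le\frac U{\sqrt\xi}\min\Bigl(1,\frac12+\frac{\ell(\xi)}{12}\Bigr).
\]
For the last step, use $\beta\le e^{\tau/2}$, and note that $1/\xi-1/\ell(\xi)=(\beta(z)-1)/z$ at $z=\ell(\xi)$.

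We have $U(0.71)=0.7040\ldots<0.705$. The concave function $1/U(z)-1/z$ is thus positive at $0.71$, and it tends to $0$ at $1$. So if $\xi\ge0.71$, then $U\le\xi$. In that case $\gamma\le1$, and both integrands in \eqref{eq:two} are nonnegative.

Now let $\xi<0.71$, so that $U<0.705$. The logarithmic derivative of the function $z^{-1/2}(1/2+\ell(z)/12)$ is at most $1/(6-6z)-1/(2z)$, which is nonpositive for $z\le3/4$. Evaluating at $z=1/2$ therefore gives $\gamma<0.557$. Also $\mu\ge\theta/(\theta+1)$, and $R'$ is nonincreasing. Hence the first integral in \eqref{eq:two} is at least
\[
0.443R'(1)\int_0^1\frac{\theta^2\,d\theta}{(\theta+1)^2}=0.443\bigl(\tfrac32-2\log2\bigr)R'(1)\ge0.05R'(1).
\]
The function $z(0.705-z)_+$ is nonincreasing on $[1/2,1]$. So, substituting $z=\theta/(\theta+1)$, we find that the second integral is at least
\[
-R'(1)\int_{1/2}^{0.705}\frac{0.705-z}{1-z}\,dz=-(0.0493\ldots)R'(1).
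\]
The sum is nonnegative.
\end{proof}

In the next lemma $T$ is a complex variable, and $D_l$ denotes the coefficient of $T^l$ in a power series $D$.

\begin{lemma}\label{l3}
Let $0\le b\le2\tau$. There are numbers $\kappa_1,\kappa_2$ and an entire function $C$ with $C(0)=0$ such that \eqref{eq:dec} holds with $\Psi(T)=(T-\tau)C(T)$, and
\begin{enumerate}
\item[(i)] $\kappa_1\ge0.384$, $L\kappa_1\le0.78$, and $0.079\le\kappa_2\le1/12$;
\item[(ii)] $l!\,|C_l|\le0.0075$ and $(l+1)!\,|C_l|\le1/12$ for all $l\ge1$;
\item[(iii)] $\Psi_0=0$, and $-\kappa_2\le l!\,\Psi_l\le0.0262$ for all $l\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $z=T-\tau$, and define $K(T)=z/(1-e^{-z})$ and
\[
E(T)=\frac{e^T-L}{T-\tau}=\int_0^1e^{sT+(1-s)\tau}\,ds.
\]
The left side of \eqref{eq:dec} equals $(K(T)-K(0))(e^T-L)$. Using square brackets for divided differences, set
\[
\kappa_1=K'(0),\qquad\kappa_2=K[0,0,b],\qquad C(T)=\bigl(K[0,b,T]-\kappa_2\bigr)E(T).
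\]
Then \eqref{eq:dec} is Newton's interpolation formula, and $C(0)=0$. The function $C$ is entire because the poles of $K$ are simple and are zeros of $E$.

(i) Differentiating \eqref{eq:beta} twice gives $1/6-z^2/60\le\beta''(z)\le1/6$ for real $z$ with $|z|\le\log2$. Since $|b-\tau|\le\tau$, it follows that
\[
\frac12-\frac\tau6\le\kappa_1\le\frac12-\frac\tau6+\frac{\tau^3}{180},\qquad\frac1{12}-\frac{\tau^2}{120}\le\kappa_2\le\frac1{12}.
\]
The resulting bounds on $\kappa_1$, $e^\tau\kappa_1$ and $\kappa_2$ are weakest at $\tau=\log2$, where they give (i).

(ii) Put $c=b-\tau$. Taking divided differences in \eqref{eq:beta} gives
\[
K[0,b,T]=\sum_\omega\frac{2(\alpha_\omega+\gamma_\omega z/\omega^2)}{z^2+\omega^2},
\]
where
\[
\alpha_\omega=\frac{\omega^2(\omega^2+\tau c)}{(\omega^2+\tau^2)(\omega^2+c^2)}\in[0,1],\qquad\gamma_\omega=\frac{(\tau-c)\,\omega^4}{(\omega^2+\tau^2)(\omega^2+c^2)}\in[0,2\tau].
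\]
Subtract the value at $z=0$, multiply by $E$, and use the identities
\begin{align*}
\frac{\omega^2E(T)}{z^2+\omega^2}&=\int_0^1e^{sT+(1-s)\tau}(1-\cos\omega s)\,ds,\\
\sum_\omega\frac{2(1-\cos\omega s)}{\omega^4}&=\frac{s^2(1-s)^2}{24}\eqqcolon P(s)\qquad(0\le s\le1).
\end{align*}
The result is
\begin{equation}\label{eq:C}
C(T)=\int_0^1e^{sT+(1-s)\tau}\bigl(\gamma(s)z-\alpha(s)z^2\bigr)\,ds+\delta E(T),
\end{equation}
where $\delta$ is a constant, $0\le\alpha(s)\le P(s)$, and $0\le\gamma(s)\le2\tau P(s)$. Since $C(0)=0$ and $e^{(1-s)\tau}\le2-s$, we have
\[
0\le\delta E_0\le3\tau^2\int_0^1(2-s)P(s)\,ds<0.00301.
\]
Chebyshev's integral inequality gives
\begin{equation}\label{eq:E}
0\le E_l\le E_0/(l+1)!.
\end{equation}
For $l\ge1$, comparing coefficients in \eqref{eq:C} shows that $l!\,(C_l-\delta E_l)$ equals
\[
\int_0^1e^{(1-s)\tau}\Bigl(-\alpha\,l(l-1)s^{l-2}+(\gamma+2\tau\alpha)\,ls^{l-1}-\tau(\gamma+\tau\alpha)s^l\Bigr)\,ds.
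\]
The last two terms in the bracket have a sum between $0$ and $4\tau P(s)ls^{l-1}$. Thus
\[
-\chi(l)\le l!\,C_l\le\frac{4\tau\chi(l+1)+0.00301}{l+1},
\]
where
\[
\chi(l)=l(l-1)\int_0^1(2-s)s^{l-2}P(s)\,ds=\frac{l(l-1)(l+7)}{12(l+1)(l+2)(l+3)(l+4)}.
\]
Clearly $(l+1)\chi(l)\le1/12$. Also $\chi(l)\le1/150$, since this is equivalent to
\[
l(l-5)(2l^2+5l-55)+48\ge0,
\]
and the product is nonnegative at every positive integer. Hence $(l+1)!\,C_l\le0.0215$ for all $l\ge1$. For $l=1$, the value $\chi(2)=1/240$ gives the better bound $C_1\le0.0073$. This proves (ii).

(iii) We have $\Psi_0=-\tau C_0=0$, and for $l\ge1$,
\[
l!\,\Psi_l=l!\,C_{l-1}-\tau\,l!\,C_l\le0.0215+\tau/150<0.0262.
\]
For the lower bound, consider the entire function
\begin{align*}
A(T)&=(T-b)\bigl(\Psi(T)+\kappa_2(e^T-L)\bigr)\\
&=e^T-\beta\,\frac{e^T-1}T-(\kappa_1+b\kappa_2)(e^T-L).
\end{align*}
The estimates in (i) give $\kappa_1+b\kappa_2\le0.502$. So $j!\,A_j\ge1-\beta/3-0.502>0$ for $j\ge2$. Dividing by $T-b$, we get
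\[
\Psi_l+\frac{\kappa_2}{l!}=\sum_{j>l}A_jb^{j-l-1}\ge0\qquad(l\ge1).\qedhere
\]
\end{proof}

\begin{lemma}\label{l4}
With $\Psi$ as in Lemma \ref{l3}, the function $J=L\,\Psi(T)f/r$ satisfies $\|J\|\le0.086d+0.19\sqrt S$.
\end{lemma}

\begin{proof}
Let $g=(T-\tau)f$, so that $J=L\,C(T)g/r$. Split $g=\varphi f+\sigma$, where $\sigma=(Tf-Lf)_+$, and $\varphi=\min(Tf/f,L)-\tau$ on the support of $f$. Note that $0\le\sigma\le Tf$ and $|\varphi|\le2-\log2<1.31$.

We first bound the numbers $x_l=\ip{T^l\sigma}{p^2}^{1/2}$ for $l\ge1$. Define $\epsilon_l\ge0$ by $\epsilon_l^2=\sum_y\nu(y)\ip{T^lf}{e_y^2}$, so that $S=\sum_{l\ge1}\epsilon_l^2/l!$. Since $p^y=\bar p_yq+e_y$, the triangle inequality gives
\begin{equation}\label{eq:rec}
x_{l+1}\le\sqrt{B_1}\,\ip{T^l\sigma}{q^2}^{1/2}+\epsilon_{l+1}\qquad(l\ge0).
\end{equation}
On the support of $f$ we have $q=L/(1+\rho)$, and so
\[
(\rho-L)_+\,q^2\le\tfrac14(\rho+1-L)^2q^2=\tfrac14L^2(1-q)^2\le(1-q)^2.
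\]
As $Tf\le v$, this gives $\ip\sigma{q^2}\le d^2$.

For $l\ge1$ we use $-\log(1-z)\ge\frac{12}5z^2$ on $[0,1)$. (The difference of the two sides vanishes at $0$, and it exceeds $0.02$ at its only interior local minimum, $z=(1+6^{-1/2})/2$.) This shows that $q^2\le4\pi^2\le\frac53p^2$. Put $c=1.16$. By \eqref{eq:B} we have $B_1\le0.6c$. So iterating \eqref{eq:rec} gives
\begin{equation}\label{eq:x}
x_l\le(0.6c^l)^{1/2}d+y_l,\qquad\text{where }y_l=\sum_{j=0}^{l-1}c^{j/2}\epsilon_{l-j}.
\end{equation}
Since $l!\ge(l-j)!\,(j+1)!$ for $j<l$, the triangle inequality also gives
\begin{equation}\label{eq:y}
\Bigl(\sum_{l\ge1}\frac{y_l^2}{l!}\Bigr)^{1/2}\le\sqrt S\,\sum_{j\ge0}\Bigl(\frac{c^j}{(j+1)!}\Bigr)^{1/2}\le2.71\sqrt S.
\end{equation}

Next, let $D(T)=\sum_{l\ge1}D_lT^l$ be entire. We have $(T^l(\varphi f))^2\le T^lf\cdot T^l(\varphi^2f)$ and $T^l\sigma\le T^{l+1}f$ pointwise. So the Cauchy--Schwarz inequality gives the pointwise bounds
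\begin{align*}
\bigl(D(T)(\varphi f)\bigr)^2&\le v\sum_{l\ge1}l!\,D_l^2\,T^l(\varphi^2f),\\
\bigl(D(T)\sigma\bigr)^2&\le r\sum_{l\ge1}(l+1)!\,D_l^2\,T^l\sigma.
\end{align*}
Multiply both by $L^2f/r^2$ and sum over all points. We have $L^2fv\le r^2$ and $L^2\pi\le4p^2$, and $T$ multiplies total mass by $a\le\log2$. Therefore
\begin{equation}\label{eq:D}
\Bigl\|\frac{L\,D(T)g}r\Bigr\|\le\Bigl(\sum_{l\ge1}l!\,D_l^2(\log2)^l\Bigr)^{1/2}\|\varphi\|+2\Bigl(\sum_{l\ge1}(l+1)!\,D_l^2x_l^2\Bigr)^{1/2}.
\end{equation}

We apply \eqref{eq:D} twice. First take $D=E/E_0-1$, with $E$ as in the proof of Lemma \ref{l3}. By \eqref{eq:E}, $0\le D_l\le1/(l+1)!$. We have
\[
\sum_{l\ge1}\frac{(\log2)^l}{(l+1)^2\,l!}<0.452^2,\qquad0.6\sum_{l\ge1}\frac{c^l}{(l+1)!}=0.6\,\frac{e^c-1-c}c<0.73^2.
\]
So \eqref{eq:x}, \eqref{eq:y} and \eqref{eq:D} give
\[
\|L\,D(T)g/r\|\le0.452\|\varphi\|+1.46d+3.84\sqrt S.
\]
On the other hand, $E(T)g=r-Lf$ and $L/E_0=\beta$, so
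\[
Lg/r=\beta\cdot(1-q)-L\,D(T)g/r.
\]
On the support of $f$ we have $|\varphi q|\le|Lg/r|$, and hence $|\varphi|\le|Lg/r|+1.31|1-q|$. Altogether,
\[
\|\varphi\|\le(1.39+1.31+1.46)d+0.452\|\varphi\|+3.84\sqrt S,
\]
which gives $\|\varphi\|\le7.6d+7.1\sqrt S$.

Now take $D=C$. By Lemma \ref{l3}(ii), the coefficient of $\|\varphi\|$ in \eqref{eq:D} is at most $0.0075$, and
\[
(l+1)!\,C_l^2\le\min\bigl(0.0075^2(l+1),\,0.025^2\bigr)/l!.
\]
Use the first of these bounds on the first term of \eqref{eq:x}, and the second on $y_l$. Since $0.6\sum_{l\ge1}(l+1)c^l/l!=0.6((1+c)e^c-1)<1.9^2$, we conclude that
\[
\|J\|\le0.0075\|\varphi\|+0.029d+0.136\sqrt S\le0.086d+0.19\sqrt S.\qedhere
\]
\end{proof}

\section{Remarks}
The monotonicity of the ratio in Theorem \ref{thm} also fails on every larger range of $t$. Give each singleton weight $1-\delta$ and give $[n]$ weight $\delta$, so that $x=1/e$. Then $H(X_t)/n\to e^{-\delta t}h(e^{-(1-\delta)t})$ as $n\to\infty$. By \eqref{eq:logh}, the ratio of this limit to $h(e^{-t})$ has logarithmic derivative
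\[
\bigl(U(e^{-(1-\delta)t})-U(e^{-t})\bigr)/t,
\]
which is negative as soon as $(1-\delta)t>\log2$.

We do not know whether, in the setting of Corollary \ref{cor:iid}, the exact inequality $H(Y_{m+1})\ge H(Y_m)$ holds whenever $x^{m+1}\ge1/2$. Ho's inequality with $k=(m+1)/m$ suggests that $x^m+x^{m+1}\ge1$ might be enough. For $m=1$ this follows from Proposition \ref{prop}.

The decimal constants in Section 3 are rounded values of elementary functions and rapidly convergent series. No step depends on a computer search.

\end{document}
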